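\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\bX{\boldsymbol X}
\newcommand\bY{\boldsymbol Y}
\newcommand\bnu{\boldsymbol\nu}
\newcommand\nus{\boldsymbol\nu^*}
\newcommand\cC{\mathcal C}
\newcommand\cF{\mathcal F}
\newcommand\cH{\mathcal H_0}
\newcommand\cJ{\mathcal J}
\newcommand\cL{\mathcal L}
\newcommand\cP{\mathcal P}
\newcommand\cW{\mathcal W}
\newcommand\one{\mathbf 1}
\newcommand\dtv{d_{\rm TV}}
\newcommand\var{\mathrm{Var}}
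\newcommand\cov{\mathrm{Cov}}
\newcommand\KL{\mathrm{KL}}

\begin{document}
\title{Optimal and adaptive estimation of unbounded cluster functionals of regularly varying time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocks estimators of unbounded cluster functionals, such as powers of the cluster length, lose accuracy and then consistency as the blocks grow. We determine how much of this failure belongs to the estimator and how much to the problem. For functionals of the exceedance times that grow like a power of the cluster length, we find the minimax rate of estimation, logarithmic factors included, under a mixing condition and a second order condition. The rate has three regimes. In one of them long clusters are masked by chance coincidences of unrelated extremes, and the rate is a power of $n\log n$.

We then show that, on an explicit open set of parameters, every estimator based on the exceedance times over one threshold misses the optimal rate by a power of $n$. This applies to disjoint blocks, sliding blocks and runs estimators, however they are tuned. The optimal estimator uses a different threshold for each range of cluster lengths. It removes chance coincidences by superposing distant stretches of the series and extrapolating in the number of stretches. A version that selects all thresholds and run lengths from the data is optimal up to a power of $\log n$ in all regimes at once.
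\end{abstract}
\tableofcontents

\section{Introduction}
Extreme values of a stationary time series tend to arrive in clusters. Features of a typical cluster are summarized by cluster indices $\nus(H)$, where $\nus$ is the cluster measure and $H$ is a functional; see \cite{kulik:soulier:2020}. To estimate them from $\bX_1,\dots,\bX_n$, one fixes a threshold $u_n$ with exceedance probability $w_n$ and a block size $r_n$, and computes
\begin{equation}\label{eq:blocks}
\frac1{nw_n}\sum_{j=1}^{\lfloor n/r_n\rfloor}H\big(u_n^{-1}(\bX_{(j-1)r_n+1},\dots,\bX_{jr_n})\big)\;.
\end{equation}
A general limit theory for \eqref{eq:blocks} was built in \cite{drees:rootzen}. Sliding blocks and runs estimators are treated in \cite{drees:neblung,cissokho:sliding,cissokho:runs}, and $\ell^p$-blocks in \cite{buritica}.

The duration of an extreme episode is measured by the cluster length $\cL$, which is unbounded. It also governs the difference between sliding and disjoint blocks estimators \cite{chen:kulik:expansions}. Chen and Kulik \cite{chen:kulik} found that for $H=\cL^\gamma$ the standard theory holds for small blocks only. For moderate blocks the fluctuations of \eqref{eq:blocks} have order $(r_n^{2\gamma+1}/n)^{1/2}$ instead of $(nw_n)^{-1/2}$. For large blocks, $r_n^{\gamma+1}w_n\to\infty$, the mean diverges. In both cases the cause is that two unrelated clusters in one block are read as one long cluster. Short blocks have their own defect, since they cut the long clusters that carry most weight in $\nus(\cL^\gamma)$.

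These results concern one estimator. We ask how accurately an unbounded cluster index can be estimated by any method, and how this accuracy can be reached.

\paragraph{The optimal rate.}
We consider functionals of the exceedance times that are bounded by $\cL^\gamma$, $\gamma>0$. The model has two parameters. The first, $a$, is a mixing exponent. It implies that clusters longer than $r$ have mass $O(r^{-a})$. The second, $\rho\in(0,\infty]$, is the rate at which the exceedances approach their Poisson cluster limit as the threshold rises. Set
\begin{equation}\label{eq:kappa}
\kappa_1=\frac{\rho}{2\rho+1}\;,\qquad
\kappa_2=\frac{\rho\,(a-\gamma)}{a\,(\rho+1)}\;,\qquad
\kappa_3=\frac{a-\gamma}{2a+1}\;,\qquad \kappa=\kappa_1\wedge\kappa_2\wedge\kappa_3\;,
\end{equation}
with the limiting values if $\rho=\infty$. Theorem \ref{thm:minimax} states that the minimax rate is
\begin{equation}\label{eq:psi}
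\psi_n=\begin{cases}
(n\log n)^{-\kappa_3}&\text{if }\kappa_3<\kappa_1\wedge\kappa_2\;,\\
n^{-\kappa_1}(\log n)^{1-\kappa_1}&\text{if }\kappa_1=\kappa_2\le\kappa_3\;,\\
n^{-\kappa}&\text{otherwise}\;.
\end{cases}
\end{equation}
The exponent $\kappa_1$ is familiar from tail index estimation and comes from short clusters. The exponent $\kappa_2$ comes from long clusters that are too rare to be seen at the thresholds where the limit is accurate. The exponent $\kappa_3$ comes from long clusters that cannot be told from chance coincidences. It results from equating the truncation error $r^{\gamma-a}$ with the moderate blocks fluctuation $(r^{2\gamma+1}/n)^{1/2}$. In this sense the fluctuation found in \cite{chen:kulik} belongs to the problem. It can be reduced by a factor $\sqrt{\log n}$, by averaging over many thresholds, and no further.

\paragraph{One threshold is not enough.}
Suppose that $a>2\gamma$, so that $\nus(H^2)<\infty$, and that $a>(2\gamma+1)\rho$. Theorem \ref{thm:one} gives the exact optimal rate among all estimators that use the exceedance times over one threshold, or over several thresholds of the same order. It is slower than $\psi_n$ by a power of $n$. Short clusters are best measured at a low threshold and long clusters at a high one.

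\paragraph{Large blocks and superposition.}
The divergence for large blocks can be removed. We superpose $j$ distant stretches of the series, which multiplies the frequency of chance coincidences by $j$ and leaves the cluster distribution unchanged. We compute a runs estimator for $j=1,\dots,K$ and extrapolate to $j=0$. The bias $r^{\gamma+1}w$ becomes $r^\gamma(rw)^K$, without any regularity assumption on $H$.

\paragraph{Statistical consequences.}
The parameters $a$ and $\rho$ are unknown in applications. Theorem \ref{thm:adaptive} gives a rank-based estimator that involves neither of them and attains $\psi_n$ up to a power of $\log n$ for all their values. The threshold and the run length can therefore both be chosen from the data, with a guarantee. See \cite{belzile:davison} for a review of threshold selection.

\paragraph{Related work.}
Optimal rates are known for the tail index \cite{hall:welsh} and the stable tail dependence function \cite{drees:huang}. Adaptive tail index estimation is studied in \cite{boucheron:thomas}. For the extremal index, the bias of blocks and runs estimators is analysed in \cite{smith:weissman}, and \cite{drees:bias} combines thresholds to cancel its leading term. We know of no earlier lower bound, optimal estimator or adaptive estimator for an unbounded cluster functional.

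Several ingredients have precedents. Our extrapolation is a form of decompounding \cite{buchmann:grubel} for random sets. A truncated inverse of this kind appears in \cite{duval}, compound Poisson laws of exceedance counts are inverted in \cite{robert,bucher:jennessen}, and adding noise in order to extrapolate it away is the idea of \cite{cook:stefanski}. Treating each scale at its own precision is the principle of multilevel Monte Carlo \cite{giles}. The selection rule is a variant of Lepski's method \cite{lepski}. Our hardest lower bound is built from the bivariate mixed model, whose score statistic at independence is known to need the normalization $\sqrt{n\log n}$ \cite{tawn}. Unobserved links between points also determine the rates in the dispersal model of \cite{hoffmann:trabs}, where parents and offspring are labelled and there is no threshold.

\subsection{Structure of the paper}
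Section \ref{sec:prel} defines the model and gives examples. The optimal rates are stated in Section \ref{sec:rates} and the estimators are constructed in Section \ref{sec:est}. Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:examples} contain the proofs for the upper bounds, the lower bounds and the examples.

\subsection{What is missing?}
Our functionals depend on the times of the exceedances and not on their sizes. We assume $a>1$. This is a restriction only for $\gamma<1$, since $a>\gamma$ is needed in any case. We do not determine the exact logarithmic price of adaptation. Finally, the sample splitting is arranged to keep the proofs short, and we make no claim about constants or finite sample performance.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Let $\bX=\{\bX_t,t\in\Z\}$ be a stationary, regularly varying $\R^d$-valued time series. We assume that the distribution function $F$ of $|\bX_0|$ is continuous. Then $U_t=-\log F(|\bX_t|)$ is standard exponential. For a \emph{level} $w\in(0,1]$ let
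\[
\Xi_w=\{t\in\Z:U_t<w\}\;,\qquad \cF^w_I=\sigma(U_t\wedge w,\ t\in I)\;.
\]
Thus $\Xi_w$ is the set of exceedance times over a threshold with exceedance probability $1-e^{-w}\in[w/2,w]$. Small levels correspond to high thresholds.

Intervals of time are intervals of integers. We write $\dtv(P,Q)=\sup_B|P(B)-Q(B)|$, and $\KL$ for the Kullback--Leibler divergence. The mixing coefficient $\beta$ of two $\sigma$-fields is the distance $\dtv$ between their joint law and the product of the marginal laws. It is subadditive over independent copies, and $|\cov(V,V')|\le2\beta(\sigma(V),\sigma(V'))$ if $|V|,|V'|\le1$. Constants $C$ may change from line to line. In Section \ref{sec:upper} they depend only on $a,\rho,\gamma$ and on the numbers $A,K,\epsilon$ introduced below.

\subsection{Tail process}
Let $\bY$ be the tail process of $\bX$ \cite{basrak:segers} and let $\cC=\{t:|\bY_t|>1\}$, so that $0\in\cC$. For a finite set $W$ and $t\in S\subset W$, the definition of $\bY$ gives
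\begin{equation}\label{eq:nuW}
\bnu_W(S):=\lim_{w\to0}w^{-1}\pr(\Xi_w\cap W=S)=\pr\big((\cC+t)\cap W=S\big)\;.
\end{equation}
The measure $\bnu_W$ on the non-empty subsets of $W$ has mass at most $|W|$.

\subsection{Classes of unbounded functionals and cluster indices}
A \emph{functional} is a shift-invariant real function $H$ on the finite subsets of $\Z$ with $H(\emptyset)=0$. The cluster length is $\cL(S)=\max S-\min S+1$. When $\cC$ is finite, the cluster index is (cf.\ \cite[Chapter 5]{kulik:soulier:2020})
\[
\nus(H)=\E\big[H(\cC)\one\{\min\cC=0\}\big]\;.
\]
\begin{definition}
For $\gamma>0$, $\cH(\gamma)$ is the class of functionals with $|H|\le\cL^\gamma$. We say that $H\in\cH(\gamma)$ has exact order $\gamma$ if $\liminf_{j\to\infty}j^{-\gamma}H(\{0,j\})>0$.
\end{definition}
Examples of exact order $\gamma$ are $\cL^\gamma$, the $\gamma$th power of the longest gap within a cluster, and, for $\gamma\ge1$, the sum of the $\gamma$th powers of all the gaps.

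\subsection{Dependence assumptions}
One condition controls both anticlustering and mixing. Write $I_i=((i-1)r,ir]$ and fix $A>0$.
\begin{definition}
Condition \ref{M} holds if for all $r\ge1$ and $w\in(0,1]$,
\begin{equation}\label{M}
\sum_{i\ge3}\beta(\cF^w_{I_1},\cF^w_{I_i})\le A\,rw\,r^{-a}\;.\tag{$\mathcal M(a)$}
\end{equation}
\end{definition}
The factor $rw$ bounds the probability of an exceedance in $I_1$. The factor $r^{-a}$ measures its influence beyond the next block.

\subsection{Second order condition}
Let $P^w_W$ be the law of $\Xi_w\cap W$. Let $\Pi^w_W$ be the law of the union of the atoms of a Poisson process with intensity $w\bnu_W$. This is the Poisson cluster approximation to $P^w_W$.
\begin{definition}
Condition \ref{CP} holds if for all finite intervals $W$ and $w\in(0,1]$,
\begin{equation}\label{CP}
\dtv(P^w_W,\Pi^w_W)\le A\,|W|\,w^{1+\rho}\;.\tag{$\mathcal{CP}(\rho)$}
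\end{equation}
For $\rho=\infty$ the right-hand side is zero. We denote by $\cP(a,\rho)$ the class of laws of $\bX$ that satisfy \ref{M} and \ref{CP}.
\end{definition}
Throughout the paper $\gamma>0$, $a>1\vee\gamma$ and $\rho\in(0,\infty]$. By Lemma \ref{lem:tail} below, $\nus(H)$ is then well defined and finite on $\cP(a,\rho)$ for $H\in\cH(\gamma)$.

\subsection{Examples}
Let $\beta_j$ be the usual $\beta$-mixing coefficients of $\bX$.
\begin{proposition}\label{prop:examples}
{\rm(i)} A stationary max-stable sequence with Fr\'echet margins belongs to $\cP(a,\infty)$ if $\sum_{j>r}\pr(Y_j>1)\le Ar^{-a}/3$ for all $r\ge1$.

{\rm(ii)} Assume that for some $c,C>0$, $\rho_0\in(0,1]$ and all $j\ge1$, $w\in(0,1]$,
\begin{gather*}
\beta_j+\pr(\cC\not\subset(-j,j))\le Ce^{-cj}\;,\\
\dtv\big(\pr(\Xi_w\cap[-j,j]\in\cdot\mid0\in\Xi_w),\ \pr(\cC\cap[-j,j]\in\cdot)\big)\le Cj^Cw^{\rho_0}\;.
\end{gather*}
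Then for every $a>1$ and $\rho<\rho_0$ the law of $\bX$ belongs to $\cP(a,\rho)$ for some $A$. For finitely dependent sequences one may take $\rho=\rho_0$.
\end{proposition}
Thus for geometrically mixing series \ref{CP} follows from an ordinary rate of convergence to the tail process.

\subsection{Rate terminology}
Estimators $\widehat T_n$, based on $\bX_1,\dots,\bX_n$, \emph{attain} the rate $\varepsilon_n$ if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\pr\in\cP(a,\rho)}\pr\big(|\widehat T_n-\nus(H)|>M\varepsilon_n\big)=0\;.
\]
The rate $\varepsilon_n$ is a \emph{lower bound} for $\widehat T_n$ if for some $c>0$,
\[
\liminf_{n\to\infty}\sup_{\pr\in\cP(a,\rho)}\pr\big(|\widehat T_n-\nus(H)|\ge c\varepsilon_n\big)\ge c\;.
\]

\section{Optimal rates for unbounded cluster functionals}\label{sec:rates}
\subsection{The minimax rate}
\begin{theorem}\label{thm:minimax}
Let $H\in\cH(\gamma)$ and let $\psi_n$ be given by \eqref{eq:psi}.
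\begin{itemize}
\item[{\rm(i)}] The estimator \eqref{eq:T} below attains the rate $\psi_n$.
\item[{\rm(ii)}] If $H$ has exact order $\gamma$, then $\psi_n$ is a lower bound for all estimators, with a constant $c$ that does not depend on the estimator. This holds even if $F$ is known to be a given Fr\'echet distribution.
\end{itemize}
\end{theorem}

\begin{example}
For max-stable sequences ($\rho=\infty$) the rate is always $(n\log n)^{-(a-\gamma)/(2a+1)}$. For $H=\cL$ and $\rho=1$ it is $n^{-1/3}$ if $a\ge4$, and $(n\log n)^{-(a-1)/(2a+1)}$ if $1<a<4$. For $H=\cL$, $a=2$ and $\rho=1/2$ it is $n^{-\kappa_2}=n^{-1/6}$. Hence all three regimes occur for the cluster length itself.
\end{example}

\subsection{Estimators based on one threshold}
\begin{definition}
We call $\widehat T_n$ a one-threshold estimator if there are $b>1$ and deterministic levels $w_n>0$, possibly depending on $F$, such that $\widehat T_n$ coincides with a function of
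\begin{equation}\label{eq:band}
(U_t\vee b^{-1}w_n)\wedge bw_n\;,\qquad t=1,\dots,n\;,
\end{equation}
with probability tending to one uniformly over $\cP(a,\rho)$.
\end{definition}
Every function of the exceedance times over a deterministic threshold is of this type. By the proof of Lemma \ref{lem:pilot}, so is every function of the exceedance times over the $k_n$th largest observation, when $k_n\to\infty$ and $k_n/n\to0$. This covers disjoint blocks, sliding blocks and runs estimators of $\nus(H)$ with any block size. It also covers their combinations over values of $k_n$ with bounded ratios. Set
\[
\kappa_0=\frac{\rho\,(a-\gamma)}{a+2\rho\,(a-\gamma)}\;.
\]
\begin{theorem}\label{thm:one}
Let $\rho<\infty$ and let $H$ have exact order $\gamma$.
\begin{itemize}
\item[{\rm(i)}] The rate $n^{-\kappa_0}$ is a lower bound for every one-threshold estimator.
\item[{\rm(ii)}] If $a>2\gamma$ and $a>(2\gamma+1)\rho$, then $\kappa_0<\kappa$, and some one-threshold estimator attains $n^{-\kappa_0}$.
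\end{itemize}
\end{theorem}
For example, if $H=\cL$, $a=4$ and $\rho=1$, then one threshold gives $n^{-3/10}$ at best, while the minimax rate is $n^{-1/3}$.

\section{Construction of the estimators}\label{sec:est}
\subsection{Superposition and extrapolation}
Fix $K\ge1$ and put $s=\lfloor n/3^K\rfloor$, $t_0=0$ and $t_i=2\cdot3^{i-1}s$ for $i\ge1$. We use the $K+1$ \emph{stretches} $t_i+[1,s]$, $0\le i\le K$. Stretch $0$ supplies the thresholds. For a level $w\le1/2$, let $\widehat u_w$ be the $(k+1)$th largest of $|\bX_1|,\dots,|\bX_s|$, where $k=\lfloor s(1-e^{-w})\rfloor$. The superposition of $j$ stretches is
\[
S_{w,j}=\Big\{t\in[1,s]:\max_{1\le i\le j}|\bX_{t_i+t}|>\widehat u_w\Big\}\;,\qquad j=1,\dots,K\;.
\]
For a functional $G$, a run length $r$ and $S\subset\Z$, put
\[
G^{(r)}(S)=G(S\cap[0,r))\,\one\{S\cap[-r,0]=\{0\}\}\;.
\]
For $r\le s/6$ and $N=\lfloor s/r\rfloor-2$ define
\begin{equation}\label{eq:nuhat}
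\widetilde\bnu_{w,j}(G)=\frac1{jNrw}\sum_{t=r+1}^{(N+1)r}G^{(r)}(S_{w,j}-t)\;,\qquad
\widehat\bnu_w(G)=\sum_{j=1}^K(-1)^{j-1}\binom Kj\widetilde\bnu_{w,j}(G)\;.
\end{equation}
The first statistic is a runs estimator in the sense of \cite{cissokho:runs}, applied to the superposition. The second is its polynomial extrapolation to $j=0$.

\subsection{One threshold for each length}\label{sec:tuning}
From now on $m$ and $m'$ range over $1,2,4,8,\dots$ Put
\[
\one_m=\one\{m\le\cL<2m\}\;,\qquad G_m=(2m)^{-\gamma}H\one_m\;,\qquad\theta_m=\nus(G_m)\;.
\]
Then $|G_m|\le\one_m$ and $\nus(H)=\sum_m(2m)^\gamma\theta_m$. Given a power of two $r$ and finite sets of levels $\cW_m$, let
\begin{equation}\label{eq:T}
\widehat T_n=\sum_{m<r}\frac{(2m)^\gamma}{|\cW_m|}\sum_{w\in\cW_m}\widehat\bnu_w(G_m)\;.
\end{equation}

If $\rho\ge a$, then $\kappa_3<\kappa_1\wedge\kappa_2$, and this remains true if $\rho$ is replaced by a number slightly below $a$. The replacement enlarges the class and leaves $\psi_n$ and $\kappa$ unchanged. \emph{In all upper bounds we therefore assume $\rho<a$.}

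For Theorem \ref{thm:minimax}, let $r$ be the largest power of two not exceeding $\psi_n^{-1/(a-\gamma)}$, and fix $K$ with $K(\frac1{2\rho+1}-\frac1{2a+1})\ge1$. Put $v_m=(m^{-a}/n)^{1/(2\rho+1)}$ and
\[
\cW_m=\begin{cases}
\{2^{-i}v_m:0\le i\le\epsilon\log_2n\}&\text{if }\kappa_3<\kappa_1\wedge\kappa_2\;,\\
\{v_m(\log n)^{-1/(2\rho+1)}\}&\text{if }\kappa_1=\kappa_2\le\kappa_3\;,\\
\{v_m\}&\text{otherwise}\;,
\end{cases}
\]
where $\epsilon>0$ is a sufficiently small constant depending on $a,\rho,\gamma$.

\begin{remark}
Let $\rho=\infty$, $a>2\gamma$, and take $\cW_m=\{w\}$ for all $m$. Lemmas \ref{lem:tail}--\ref{lem:moments} show that \eqref{eq:T} is consistent if $r\to\infty$, $nw\to\infty$, $r^{2\gamma+1}/n\to0$ and $r^\gamma(rw)^K\to0$. For $K=1$ the last requirement is the small blocks condition $r^{\gamma+1}w\to0$ of \cite{chen:kulik}. For $K\ge2$ it allows large blocks.
\end{remark}

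\subsection{Data-driven thresholds and run lengths}
Put $\lambda=\log n$ and $K=\lceil\sqrt{\log\log n}\,\rceil$. Let $w$ range over the levels $2^{-i}$ in $[\lambda^3/n,1/2]$. At level $w$, use the run length $r(w)=\lceil w^{-1+1/\sqrt K}\rceil$ in \eqref{eq:nuhat}. For $m\le n$ define
\[
\widehat\pi_{m,w}=\sum_{j=1}^K\widetilde\bnu_{w,j}(\one_m)\;,\qquad z_w=\frac{\lambda^3}{nw}\;,\qquad
\sigma_{m,w}=\sqrt{z_w(\widehat\pi_{m,w}+w+z_w)}\;.
\]
For each $m$ we proceed in two steps.
\begin{enumerate}
\item Find the largest $x\in[0,K]$ for which the closed intervals with centres $\widehat\bnu_w(G_m)$ and radii $\lambda(w^x+\sigma_{m,w})$, one for each $w$, have a common point. Let $\widehat\theta_m$ be the midpoint of their intersection, or $0$ if there is no such $x$.
\item Let $\check\theta_m$ be the point of $[-B_m,B_m]$ nearest to $\widehat\theta_m$, where $B_m=\lambda\max_w(\widehat\pi_{m,w}-\lambda^3mw)_+$.
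\end{enumerate}
The first step selects the threshold. The second discards the lengths at which clusters are not clearly more frequent than chance coincidences.

\begin{theorem}\label{thm:adaptive}
Let $H\in\cH(\gamma)$ and $\check T_n=\sum_{m\le n}(2m)^\gamma\check\theta_m$. For all $a>1\vee\gamma$, $\rho\in(0,\infty]$ and $A>0$,
\[
\lim_{n\to\infty}\sup_{\pr\in\cP(a,\rho)}\pr\big(|\check T_n-\nus(H)|>(\log n)^6n^{-\kappa}\big)=0\;.
\]
\end{theorem}

\section{Proofs I - upper bounds}\label{sec:upper}
\subsection{Consequences of the dependence assumption}
\begin{lemma}\label{lem:pairs}
Let $\Xi$ be the union of $j$ independent copies of $\Xi_w$. Let $q\ge1$ be an integer and $W$ an interval with $|W|\ge q$. The probability that $\Xi\cap W$ contains points $t,t'$ with $q-1\le t'-t\le2q$ is at most $Cj^2|W|w(q^{-a}+qw)$.
\end{lemma}
\begin{proof}
For $q\le4$ use the bound $j|W|w$. For $q>4$, cut $\Z$ into blocks of length $\ell=\lfloor(q-1)/2\rfloor\ge q/4$. The indices of the blocks containing $t$ and $t'$ differ by at least $2$ and at most $9$. There are at most $C|W|/q$ such pairs of blocks meeting $W$. By \ref{M}, $\Xi$ meets both blocks of a pair with probability at most $(j\ell w)^2+jAw\ell^{1-a}$.
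\end{proof}

\begin{lemma}\label{lem:tail}
The set $\cC$ is almost surely finite. For every functional with $|G|\le1$ and every $r\ge1$,
\[
|\E[G^{(r)}(\cC)]-\nus(G)|\le Cr^{-a}\;,\qquad\nus(\cL\ge r)\le Cr^{-a}\;.
\]
\end{lemma}
\begin{proof}
Condition \ref{M} with $r=1$ gives $\sum_{t=2}^J\pr(\{0,t\}\subset\Xi_w)\le Jw^2+Aw$. Divide by $w$, let $w\to0$ and then $J\to\infty$. Since $\pr(-t\in\cC)=\pr(t\in\cC)$, we obtain $\E|\cC|\le3+2A$.

Let $D_r$ consist of the sets $S$ with $S\cap[-r,0]=\{0\}$ that meet $[-2r,-r)\cup[r,2r)$. Outside $D_r$ we have $G^{(r)}=G^{(2r)}$. The events $\{\Xi_w-t\in D_r\}$, $1\le t\le r$, are disjoint. Each of them produces two points of $\Xi_w\cap(-2r,3r]$ at a distance in $[r,2r]$. Lemma \ref{lem:pairs} gives $\pr(\Xi_w\in D_r)\le Cw(r^{-a}+rw)$, and letting $w\to0$ gives $\pr(\cC\in D_r)\le Cr^{-a}$.

Since $\cC$ is finite, $\E[G^{(2^ir)}(\cC)]\to\nus(G)$ as $i\to\infty$. Summing the differences proves the first bound. The second follows by taking $G=\one\{\cL>r\}$, for which $G^{(r)}=0$.
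\end{proof}

Let $\bar w=-\log F(\widehat u_w)$ be the true level of the estimated threshold. Almost surely, $\bar w$ is the $(k+1)$th smallest of $U_1,\dots,U_s$, and $|\bX_t|>\widehat u_w$ if and only if $U_t<\bar w$.

\begin{lemma}\label{lem:pilot}
For $w,y\in(0,1/2]$ we have $\pr(|\bar w/w-1|>y)\le C/(swy^2)$. The joint law of the $K+1$ stretches of $(U_t\wedge1)$ is within $Cs^{1-a}$ of the product law in total variation. Here $C$ does not depend on $K$.
\end{lemma}
\begin{proof}
For $x\le1$, the count $M(x)=|\Xi_x\cap[1,s]|$ has mean $s(1-e^{-x})$ and, by \ref{M} with $r=1$, variance at most $Csx$. If $\bar w>w(1+y)$, then $M(w(1+y))\le k$. If $\bar w<w(1-y)$, then $M(w(1-y))\ge k+1$. Each event requires a deviation from the mean of at least $swy/e$, and Chebyshev's inequality applies.

For the second claim take blocks of length $3^{i-1}s$. Stretches $0,\dots,i-1$ lie in $I_1$ and stretch $i$ lies in $I_3$. Hence the distance is at most $\sum_{i\ge1}A(3^{i-1}s)^{1-a}$.
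\end{proof}

Let $\Omega$ be the event that $|\bar w/w-1|\le1/2$ for all the levels used by the estimator under consideration. This event, and the estimator restricted to it, depend only on the stretches of $(U_t\wedge1)$. In each application below $\pr(\Omega)\to1$ uniformly. By Lemma \ref{lem:pilot} \emph{we may therefore assume that the stretches are independent}. We write $\E_0$, $\var_0$ and $\cov_0$ for moments conditional on stretch $0$.

\subsection{Bias and covariances}
\begin{lemma}\label{lem:moments}
Let $|G|\le\one_m$, $|G'|\le\one_{m'}$ and $w'\le w\le1/2$, and let both levels have the same run length $r\le s/6$. On $\Omega$, for $1\le j\le K$,
\begin{gather}
\big|\E_0[\widehat\bnu_w(G)]-(\bar w/w)\nus(G)\big|\le C\big(w^\rho+r^{-a}+(rw)^K\big)\;,\label{eq:bias}\\
\pi_{m,w}:=\sum_{i=1}^K\E_0[\widetilde\bnu_{w,i}(\one_m)]\le C(m^{-a}+mw)\;,\label{eq:pi}\\
\big|\cov_0\big(\widetilde\bnu_{w,j}(G),\widetilde\bnu_{w',j}(G')\big)\big|\le\frac Cn\Big(\frac{\pi_{m',w'}}{w}+\frac{r^{-a}}{w'}\Big)\;.\label{eq:cov}
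\end{gather}
One can take $C=C_0^K$ with $C_0$ independent of $K$.
\end{lemma}
\begin{proof}
Put $W=(-r,2r]$ and $f(S)=\sum_{t=1}^rG^{(r)}(S-t)$. At most one term of the sum is non-zero. Thus $|f|\le1$, $f(\emptyset)=0$, $f$ depends only on $S\cap W$, and
\[
\widetilde\bnu_{w,j}(G)=\frac1{jNrw}\sum_{i=1}^Nf_i\;,\qquad f_i=f(S_{w,j}-ir)\;.
\]
Given stretch $0$, $S_{w,j}$ is the union of $j$ independent copies of $\Xi_{\bar w}\cap[1,s]$.

\emph{Bias.} The signed measures on the subsets of $W$ form a commutative Banach algebra, with the $\ell^1$ norm and the convolution $\delta_S*\delta_{S'}=\delta_{S\cup S'}$. In this algebra
\[
\Pi^{\bar w}_W=e^\mu\;,\qquad\mu=\bar w\sum_S\bnu_W(S)(\delta_S-\delta_\emptyset)\;,\qquad\|\mu\|\le6r\bar w\;.
\]
For $x\ge0$ let
\[
\varphi(x)=\int_0^1(\mu*e^{xy\mu})(f)\,dy\;.
\]
Since $f(\emptyset)=0$, we have $x\varphi(x)=e^{x\mu}(f)$. By \eqref{eq:nuW} and stationarity, $\varphi(0)=\bar w\bnu_W(f)=r\bar w\,\E[G^{(r)}(\cC)]$. Each $e^{xy\mu}$ is a probability measure, so the $K$th derivative of $\varphi$ is bounded by $\|\mu\|^{K+1}$ on $[0,\infty)$. The same bound holds for its $K$th difference:
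\begin{equation}\label{eq:difference}
\Big|\sum_{j=1}^K(-1)^{j-1}\binom Kj\varphi(j)-\varphi(0)\Big|\le(6r\bar w)^{K+1}\;.
\end{equation}
Now $\E_0[\widetilde\bnu_{w,j}(G)]=(P^{\bar w}_W)^{*j}(f)/(jrw)$. By \ref{CP}, $\dtv((P_W^{\bar w})^{*j},e^{j\mu})\le3jAr\bar w^{1+\rho}$. Hence $\E_0[\widetilde\bnu_{w,j}(G)]$ differs from $\varphi(j)/(rw)$ by at most $Cw^\rho$. Together with \eqref{eq:difference} and Lemma \ref{lem:tail} this gives \eqref{eq:bias}.

\emph{Mass.} Take $G=\one_m$. If $m>r$, then $f=0$. Otherwise $f\ne0$ requires two points of $W$ at a distance in $[m-1,2m]$. Lemma \ref{lem:pairs} gives \eqref{eq:pi}.

\emph{Covariance.} Let $f_i'$ be the block variables for $G'$ and $w'$. For $|h|<10$,
\[
|\cov_0(f_i,f'_{i+h})|\le2\E_0|f'_1|\le2jrw'\pi_{m',w'}\;.
\]
For $h\ge10$ let $q\ge2$ be an integer nearest to $h/6$. The windows $W$ and $W+(h-6q)r$ fit into a common interval $I$ of length $6r$. So $W\subset I$ and $W+hr\subset I+6qr$. Both $\bar w$ and $\bar w'$ are below $2w$. Therefore
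\[
|\cov_0(f_i,f'_{i\pm h})|\le2j\beta(\cF^{2w}_I,\cF^{2w}_{I+6qr})\;.
\]
Each $q$ is used for at most seven values of $h$, so by \ref{M} these terms sum to at most $Cjwr^{1-a}$. Sum over $i$, divide by $(jNr)^2ww'$ and use $Nr\ge s/2$ to get \eqref{eq:cov}.

The number $K$ has entered only through powers of $j\le K$, the binomial coefficients, the bound \eqref{eq:difference} and the ratio $n/s\le2\cdot3^K$. This proves the last claim.
\end{proof}

\subsection{Proofs for known parameters}
\begin{proof}[Proof of Theorem \ref{thm:minimax}(i)]
For large $n$, the choice of $r$ gives
\begin{equation}\label{eq:r}
r^{\gamma-a}\asymp\psi_n\;,\qquad r^{a(\rho+1)}\le n^\rho\;,\qquad r^{2a+1}\le n\log n\;,
\end{equation}
and $r^{2a+1}\le n$ unless $\kappa_3<\kappa_1\wedge\kappa_2$. Hence $v_m\ge n^{-1/(\rho+1)}$ for $m<r$. There are $O(\log^2n)$ levels, and each satisfies $nw\ge n^\epsilon$ if $\epsilon$ is small. So $\pr(\Omega)\to1$ by Lemma \ref{lem:pilot}. All levels are at most $v_1$, and the choice of $K$ gives $(rv_1)^K\le(\log n)^K/n\le Cr^{-a}$.

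By Lemma \ref{lem:tail}, $|\theta_m|\le Cm^{-a}$. By Lemma \ref{lem:pilot}, $\E[|\bar w/w-1|\one_\Omega]\le C(nw)^{-1/2}$. Since $\sum_{m<r}m^\gamma\le Cr^\gamma$, \eqref{eq:bias} yields
\begin{equation}\label{eq:total-bias}
\E\big[|\E_0\widehat T_n-\nus(H)|\one_\Omega\big]\le Cr^{\gamma-a}+C\sum_{m<r}m^\gamma\max_{w\in\cW_m}\Big(w^\rho+\frac{m^{-a}}{\sqrt{nw}}\Big)\;.
\end{equation}
It suffices to show that \eqref{eq:total-bias} and the conditional standard deviation on $\Omega$ are $O(\psi_n)$. As $K$ is fixed, the latter may be bounded separately for each $j$ in \eqref{eq:nuhat}. We use the identities
\begin{equation}\label{eq:identities}
\frac{m^{-a}}{nv_m}=v_m^{2\rho}\;,\qquad
m^\gamma v_m^\rho=n^{-\kappa_1}m^{\gamma-a\kappa_1}=m^{\gamma-a}\Big(\frac{m^{a(\rho+1)}}{n^\rho}\Big)^{1/(2\rho+1)}\;,
\end{equation}
and write $\Delta_n=\sum_{m<r}m^\gamma v_m^\rho$. Note that $\gamma=a\kappa_1$ if and only if $\kappa_1=\kappa_2$.

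\emph{Case $\kappa_1\ne\kappa_2$ and $\kappa_1\wedge\kappa_2\le\kappa_3$.} The sum $\Delta_n$ is geometric with ratio different from one. By \eqref{eq:r} and \eqref{eq:identities}, $\Delta_n\le C(n^{-\kappa_1}+r^{\gamma-a})\le C\psi_n$. This bounds \eqref{eq:total-bias}. By \eqref{eq:pi}, \eqref{eq:cov} and Minkowski's inequality, the standard deviation is at most
\[
C\sum_{m<r}m^\gamma\big(v_m^\rho+\sqrt{m/n}\big)\le C\Delta_n+C\sqrt{r^{2\gamma+1}/n}\le C\psi_n\;.
\]

\emph{Case $\kappa_1=\kappa_2\le\kappa_3$.} Write $\cW_m=\{w_m\}$. Then $w_1=(n\log n)^{-1/(2\rho+1)}$, $w_m=w_1m^{2\gamma-a}$ and $m^\gamma w_m^\rho=(n\log n)^{-\kappa_1}$. Also $\log n/(nw_1)=\psi_n^2$. So the sum in \eqref{eq:total-bias} is at most
\[
C(n\log n)^{-\kappa_1}\log n+(nw_1)^{-1/2}\sum_mm^{-a/2}\le C\psi_n\;.
\]
The levels $w_m$ decrease in $m$. By \eqref{eq:pi} and \eqref{eq:cov} the variance is at most
\[
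\frac Cn\sum_{m\le m'<r}(mm')^\gamma\Big(\frac{m'^{-a}}{w_{m'}}+m'\Big)
\le\frac C{nw_1}\sum_{m\le m'<r}\Big(\frac m{m'}\Big)^\gamma+\frac{Cr^{2\gamma+1}}n\le C\psi_n^2\;.
\]

\emph{Case $\kappa_3<\kappa_1\wedge\kappa_2$.} Now $n^{-\kappa_1}/\psi_n$ and $r^{a(\rho+1)}/n^\rho$ are both bounded by a negative power of $n$. By \eqref{eq:identities}, $n^\epsilon\Delta_n\le C\psi_n$ for small $\epsilon$, which bounds \eqref{eq:total-bias}. Let $J=|\cW_m|\asymp\log n$. The average of $\widetilde\bnu_{w,j}(G_m)$ over $\cW_m$ has variance at most
\[
\frac C{nJ^2}\sum_{\substack{w,w'\in\cW_m\\w'\le w}}\Big(\frac{mw'}w+\frac{m^{-a}}{w'}\Big)\le C\Big(\frac m{nJ}+n^\epsilon v_m^{2\rho}\Big)\;,
\]
because the levels form a geometric sequence. The standard deviation of $\widehat T_n$ is therefore at most $C\{r^{2\gamma+1}/(n\log n)\}^{1/2}+Cn^\epsilon\Delta_n$. By \eqref{eq:r} this is $O(\psi_n)$.
\end{proof}

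\begin{proof}[Proof of Theorem \ref{thm:one}(ii)]
Direct calculation shows that $\kappa_0<\kappa_1$ always, that $\kappa_0<\kappa_2$ if and only if $a>2\gamma$, and that $\kappa_0<\kappa_3$ if and only if $a>(2\gamma+1)\rho$. Put $w_*=n^{2\kappa_0-1}$, so that
\begin{equation}\label{eq:wstar}
(nw_*)^{-1/2}=w_*^{\rho(a-\gamma)/a}=n^{-\kappa_0}\;.
\end{equation}
In \eqref{eq:T} take $\cW_m=\{w_*\}$ and $r\asymp w_*^{-\rho/a}$. Since $\rho<a$, we can fix $K$ with $(rw_*)^K\le Cr^{-a}$. We have $\pr(\Omega)\to1$, and on $\Omega$ the estimator is a function of \eqref{eq:band} with $w_n=w_*$ and $b=3$. The bound \eqref{eq:total-bias} is $O(n^{-\kappa_0})$. The standard deviation is at most
\[
C(nw_*)^{-1/2}\sum_mm^{\gamma-a/2}+C\sqrt{r^{2\gamma+1}/n}\;.
\]
This is also $O(n^{-\kappa_0})$, because $a>2\gamma$ and because $\kappa_0<\kappa_3$ gives $r^{2a+1}\le Cn$.
\end{proof}

\subsection{Proof for the data-driven estimator}
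\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Recall that we may assume $\rho<a$. We write $\Gamma$ for any quantity of the form $C_0^K$ with $C_0$ independent of $n$. Thus $\Gamma=\lambda^{o(1)}$. For large $n$ and every level in the grid, $r=r(w)$ satisfies
\[
r\le s/6\;,\qquad r^{-a}\le w\wedge w^\rho\;,\qquad(rw)^K\le2^Kw^{\sqrt K}\le2^Kw^\rho\;.
\]
We drop the indices of $\widehat\pi_{m,w}$, $\pi_{m,w}$ and $z_w$, and note that $z\le1$. Consider the inequalities
\begin{gather*}
|\bar w/w-1|\le\sqrt z/2\;,\qquad\widehat\pi\le\lambda^3(m^{-a}+mw)\;,\\
|\widehat\pi-\pi|\vee\big|\widehat\bnu_w(G_m)-\E_0[\widehat\bnu_w(G_m)]\big|\le\sqrt{z(\pi+w)}\;.
\end{gather*}
By Lemma \ref{lem:pilot} the first fails with probability at most $\Gamma\lambda^{-3}$. On $\Omega$, the same bound holds for the second by \eqref{eq:pi} and Markov's inequality, and for the third by \eqref{eq:cov} and Chebyshev's inequality. There are $O(\lambda^2)$ pairs $(m,w)$. So all the inequalities hold together with probability tending to one uniformly. We work on this event.

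\emph{First step.} From $\sqrt{z(\pi+w)}\le(z+\pi+w)/2$ we get $\pi\le2\widehat\pi+w+z$. Since $|\E_0[\widehat\bnu_w(G_m)]|\le2^K\pi$, \eqref{eq:bias} gives
\begin{equation}\label{eq:theta-pi}
|\theta_m|\le\Gamma(\pi+w^\rho)\;.
\end{equation}
As also $|\theta_m|\le1$, we have $\sqrt z\,|\theta_m|\le\Gamma(\sqrt{z\pi}+w^\rho)$. Using \eqref{eq:bias} again, for large $n$,
\[
|\widehat\bnu_w(G_m)-\theta_m|\le\sqrt{z(\pi+w)}+\sqrt z\,|\theta_m|+\Gamma w^\rho\le\lambda(w^\rho+\sigma_{m,w})\;.
\]
Thus the intervals with $x=\rho$ all contain $\theta_m$. The selected $x$ is therefore at least $\rho$, and $\widehat\theta_m$ lies in all the intervals with $x=\rho$. For every level $w$ in the grid this gives
\begin{equation}\label{eq:step1}
|\widehat\theta_m-\theta_m|\le2\lambda(w^\rho+\sigma_{m,w})\le C\lambda^4\Big(w^\rho+\sqrt{\frac{m^{-a}}{nw}}+\sqrt{\frac mn}+\frac1{nw}\Big)\;.
\end{equation}

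\emph{Second step.} The bound on $\widehat\pi$ gives $B_m\le\lambda^4m^{-a}$. By \eqref{eq:theta-pi}, $|\theta_m|\le\lambda(\widehat\pi+w+z+w^\rho)$ for large $n$. Hence, for every level $w$ in the grid,
\begin{equation}\label{eq:step2}
(|\theta_m|-B_m)_+\le C\lambda^4\Big(mw+\frac1{nw}+w^\rho\Big)\;.
\end{equation}

\emph{Conclusion.} Let $R=n^{\kappa/(a-\gamma)}$, so that $R^{a(\rho+1)}\le n^\rho$ and $R^{2a+1}\le n$. For $m\le R$ we have $v_m\ge n^{-1/(\rho+1)}$, that is, $1/(nv_m)\le v_m^\rho$. Apply \eqref{eq:step1} with $w\asymp v_m$ and \eqref{eq:step2} with $w\asymp v_m\wedge(mn)^{-1/2}$. Both choices lie in the grid. We obtain
\[
|\check\theta_m-\theta_m|\le|\widehat\theta_m-\theta_m|+(|\theta_m|-B_m)_+\le C\lambda^4\big(v_m^\rho+\sqrt{m/n}\big)\;.
\]
For $m>R$ use $|\check\theta_m|+|\theta_m|\le C\lambda^4m^{-a}$, with $\check\theta_m=0$ for $m>n$. By \eqref{eq:identities}, $m^\gamma v_m^\rho\le n^{-\kappa_1}\vee R^{\gamma-a}=n^{-\kappa}$ for $m\le R$. Therefore
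\[
|\check T_n-\nus(H)|\le C\lambda^4\Big(\lambda n^{-\kappa}+\sqrt{R^{2\gamma+1}/n}+R^{\gamma-a}\Big)\le C\lambda^5n^{-\kappa}\;.\qedhere
\]
\end{proof}

\section{Proofs II - lower bounds}\label{sec:lower}
We use the two-point bound \cite[Section 2.2 and Theorem 2.2]{tsybakov}. Suppose that the laws of the observations under $\pr_0$ and $\pr_1$ satisfy $\KL(\pr_1\|\pr_0)\le B$, and that the two values of $\nus(H)$ differ by at least $2\varepsilon$. Then, under one of the two laws, any estimator errs by at least $\varepsilon$ with probability at least $e^{-B}/4$.

\subsection{Pair models}
The first lemma is an elementary version of the mixing bounds in \cite{dombry}.
\begin{lemma}\label{lem:poisson}
Let $U_t=\min_\zeta\zeta(t)$, where $\zeta$ ranges over the atoms of a Poisson process on $(0,\infty]^\Z$. Let $\Lambda$ be the mean number of atoms that take a value below $w$ both on $I$ and on $I'$. Then $\beta(\cF_I^w,\cF_{I'}^w)\le3\Lambda$.
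\end{lemma}
\begin{proof}
Delete these atoms. The vectors $(U_t\wedge w)_{t\in I}$ and $(U_t\wedge w)_{t\in I'}$ become independent. Their joint law and each of their two marginal laws change by at most $\Lambda$.
\end{proof}

Let $Q_j$, $j\ge1$, be measures on $(0,\infty)^2$, finitely many of them non-zero. Let $\bar Q$ be the sum over $j$ of both margins of $Q_j$, and assume $\bar Q\le\frac12{\rm Leb}$. Take the following independent Poisson processes.
\begin{itemize}
\item For every $t$ and $j$, a process with intensity $Q_j$ attached to the pair $(t,t+j)$. An atom $(x,y)$ places the value $x$ at $t$ and the value $y$ at $t+j$.
\item For every $t$, a process of single values placed at $t$, with intensity ${\rm Leb}-\bar Q$.
\end{itemize}
Let $U_t$ be the smallest value placed at $t$. It is standard exponential. Put $\bX_t=U_t^{-1/\alpha}\boldsymbol e$ for a fixed $\alpha>0$ and a unit vector $\boldsymbol e$. We call this a \emph{pair model}.

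If the $Q_j$ are homogeneous of order one, then $\{|\bX_t|\}$ is max-stable and $\bX$ is regularly varying. In every pair model used below, $(U_t\wedge w)$ has for small $w$ the same law as in a homogeneous model. So these models are regularly varying too.

Put $q_j(w)=Q_j((0,w)^2)$ and $q_j=\lim_{w\to0}q_j(w)/w$. The set $\cC$ equals $\{0,j\}$ or $\{-j,0\}$ with probability $q_j$ each, and equals $\{0\}$ otherwise. Hence
\begin{equation}\label{eq:pair-index}
\nus(H)=H(\{0\})+\sum_jq_jh_j\;,\qquad h_j=H(\{0,j\})-2H(\{0\})\;.
\end{equation}
Since $H$ has exact order $\gamma>0$, there is a power of two $j_0$ such that $h_j\asymp j^\gamma$ for $j\ge j_0$.

\begin{lemma}\label{lem:member}
Such a pair model belongs to $\cP(a,\rho)$ if, for all $r\ge1$ and $w\le1$,
\[
\sum_{j>r}q_j(w)\le\frac A3\,wr^{-a}\;,\qquad\sum_j|q_j(w)-wq_j|\le\frac A4\,w^{1+\rho}\;.
\]
\end{lemma}
\begin{proof}
An atom that links $I_1$ to some $I_i$, $i\ge3$, is attached to a pair $(t,t+j)$ with $t\in I_1$ and $j>r$. So \ref{M} follows from Lemma \ref{lem:poisson}.

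The set $\Xi_w$ is a Poisson union of pairs with intensities $q_j(w)$ and singletons with intensity $w-2\sum_jq_j(w)$. Replacing $q_j(w)$ by $wq_j$ gives a set whose trace on $W$ has law $\Pi_W^w$. The intensities of the sets meeting $W$ change by at most $4|W|\sum_j|q_j(w)-wq_j|$ in total. This bounds the total variation distance.
\end{proof}
Below, $c>0$ is a constant that does not depend on $n$ and is small enough for Lemma \ref{lem:member} and the constraint $\bar Q\le\frac12{\rm Leb}$.

\subsection{Chance coincidences}
\begin{proposition}\label{prop:coincidence}
The rate $(n\log n)^{-\kappa_3}$ is a lower bound for all estimators, for every $\rho\le\infty$.
\end{proposition}
\begin{proof}
Let $\pr_0$ be the i.i.d.\ model, with all $Q_j=0$. Let $Q$ be the homogeneous measure with
\[
Q((0,x)\times(0,y))=T(x,y):=\frac{xy}{x+y}\;.
\]
Its margins are Lebesgue measure. Put $R=\lceil(n\log n)^{1/(2a+1)}\rceil$ and $\eta=cR^{-a-1}$. Under $\pr_1$ let $Q_j=\eta Q$ for $R<j\le2R$, and $Q_j=0$ otherwise. Then $q_j(w)=\eta w/2$ at these lags, so both models belong to $\cP(a,\infty)$. By \eqref{eq:pair-index} their indices differ by an amount of order $R^{\gamma-a}\asymp(n\log n)^{-\kappa_3}$. It remains to bound the divergence.

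\emph{Reduction to one site.} Under $\pr_1$ every $U_t$ is standard exponential. With ${\rm I}$ denoting mutual information under $\pr_1$, the chain rule gives
\[
\KL(\pr_1\|\pr_0)=\sum_{t=1}^n{\rm I}(U_t;U_1,\dots,U_{t-1})\;.
\]
Fix $t$. For $R<j\le2R$, let $V_j$ be the smallest value placed at $t$ by the process of the pair $(t-j,t)$. Let $Z_j$ be the smallest value placed at $t-j$ either by that process or by the process of single values at $t-j$. The $R$ vectors $(Z_j,V_j)$ are i.i.d. Moreover $U_t=V_0\wedge\min_jV_j$, where $V_0$ is independent of them and exponential with rate $1-R\eta$.

The past $U_1,\dots,U_{t-1}$ is a function of $Z=(Z_j)$ and of Poisson processes that are independent of $(Z,U_t)$. Hence
\[
{\rm I}(U_t;U_1,\dots,U_{t-1})\le{\rm I}(U_t;Z)\;.
\]

\emph{The conditional hazard rate.} Put $\sigma=1-2R\eta\ge1/2$, and denote partial derivatives of $T$ by subscripts. We have
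\[
\pr_1(Z_j>z,V_j>y)=\exp\{-\sigma z-\eta(z+y-T(z,y))\}\;.
\]
So $\pr_1(Z_j\in dz,V_j>y)=p(z,y)\,dz$ with
\[
p(z,y)=\big(\sigma+\eta(1-T_1(z,y))\big)\exp\{-\sigma z-\eta(z+y-T(z,y))\}\;.
\]
Here $0\le T_1,T_2\le1$ and $0\le T_{12}=2zy/(z+y)^3\le1/(2(z+y))$. The hazard rate of $V_j$ given $Z_j=z$ is therefore
\[
g(y,z)=-\partial_y\log p(z,y)=\eta(1-T_2)+\frac{\eta T_{12}}{\sigma+\eta(1-T_1)}\le\eta\Big(1+\frac1{z+y}\Big)\;.
\]
The density of $Z_j$ given $V_j>y$ is $p(z,y)e^{\eta y}$, which is at most $1$ because $T(z,y)\le z$. Consequently
\begin{equation}\label{eq:g2}
\E_1[g(y,Z_j)^2\mid V_j>y]\le2\eta^2(1+1/y)\;.
\end{equation}

\emph{The information.} Given $Z$, the variable $U_t$ has hazard rate $\xi(y)=1-R\eta+\sum_jg(y,Z_j)$. A law with hazard rate $\xi$ and survival function $S$ has divergence $\int_0^\infty S\,(\xi\log\xi-\xi+1)\,dy$ from the standard exponential law. Averaging over $Z$ gives
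\[
{\rm I}(U_t;Z)=\int_0^\infty e^{-y}\,\E_1[\xi(y)\log\xi(y)-\xi(y)+1\mid U_t>y]\,dy\;.
\]
Since $U_t$ is standard exponential, $\E_1[\xi(y)\mid U_t>y]=1$ for almost every $y$. Jensen's inequality, applied to the conditional law weighted by $\xi(y)$, bounds the conditional expectation in the integral by $\log\E_1[\xi(y)^2\mid U_t>y]$.

Given $U_t>y$, the $Z_j$ are independent, each with the law of $Z_j$ given $V_j>y$. By \eqref{eq:g2}, the conditional variance of $\xi(y)$ is at most $\tau(1+1/y)$, where $\tau=2R\eta^2=2c^2R^{-2a-1}$. Splitting the integral at $y=\tau$, we get
\[
{\rm I}(U_t;Z)\le\int_0^\infty e^{-y}\log(1+\tau+\tau/y)\,dy\le C\tau\log(1/\tau)\le C/n\;.
\]
Thus $\KL(\pr_1\|\pr_0)\le C$.
\end{proof}

\subsection{Perturbations at high thresholds}
Let $D$ be the image of Lebesgue measure on $(0,\infty)$ under $x\mapsto(x,x)$, and let $D_v$ be its restriction to $(0,v)^2$.

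\begin{proof}[Proof of Theorem \ref{thm:minimax}(ii)]
Proposition \ref{prop:coincidence} settles the case $\kappa_3<\kappa_1\wedge\kappa_2$, which includes $\rho=\infty$. Let $\rho<\infty$. Take $\tau>0$ and a finite set $\cJ$ of powers of two, all at least $j_0$, such that $\delta_j:=\tau j^{-\gamma}\le j^{-a}$ on $\cJ$. Put $x_j=\delta_j^{1/\rho}$. For $j\in\cJ$ let
\[
Q_j=cj^{-a}D\quad\text{under }\pr_0\;,\qquad Q_j=cj^{-a}D+c\delta_jD_{x_j}\quad\text{under }\pr_1\;,
\]
and let $Q_j=0$ otherwise. In both models $q_j(w)\le2cj^{-a}w$. The first model is homogeneous. In the second,
\[
\sum_j|q_j(w)-wq_j|\le cw\sum_{j\in\cJ:\,\delta_j<w^\rho}\delta_j\le\frac{c\,w^{1+\rho}}{1-2^{-\gamma}}\;.
\]
By Lemma \ref{lem:member} both belong to $\cP(a,\rho)$. By \eqref{eq:pair-index} their indices differ by an amount of order $\tau|\cJ|$.

The divergence between Poisson processes with intensities $g\mu$ and $\mu$ is $\int(g\log g-g+1)\,d\mu\le\int(g-1)^2\,d\mu$. The sample is a function of at most $2n$ pair processes for each lag and of $n$ processes of single values. The latter have intensity at least $1/2$. Hence
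\[
\KL(\pr_1\|\pr_0)\le Cn\sum_{j\in\cJ}j^a\delta_j^2x_j+Cn\int_0^\infty\Big(\sum_{j\in\cJ}\delta_j\one\{x<x_j\}\Big)^2dx
\le Cn\tau^{1/\kappa_1}\sum_{j\in\cJ}j^{a-\gamma/\kappa_1}\;.
\]
The last step uses the Cauchy--Schwarz inequality, $\sum_jj^{-a}\le C$ and $\delta_j^2x_j=\delta_j^{1/\kappa_1}$. Each of the following choices is admissible for large $n$ and keeps the divergence bounded.
\begin{itemize}
\item Take $\cJ=\{j_0\}$ and $\tau=n^{-\kappa_1}$. This gives the lower bound $n^{-\kappa_1}$.
\item Take $\cJ=\{j\}$ with $j\asymp n^{\rho/(a(\rho+1))}$, and $\tau=j^{\gamma-a}$. The divergence is at most $Cnj^{-a(1+1/\rho)}$. This gives the lower bound $n^{-\kappa_2}$.
\item If $\kappa_1=\kappa_2$, that is $\gamma=a\kappa_1$, take $\tau=(n\log n)^{-\kappa_1}$ and let $\cJ$ contain all powers of two in $[j_0,\tau^{-1/(a-\gamma)}]$. Then $|\cJ|\asymp\log n$. This gives the lower bound $n^{-\kappa_1}(\log n)^{1-\kappa_1}$.
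\end{itemize}
These cover the remaining cases of \eqref{eq:psi}.
\end{proof}

\subsection{The lower bound for one threshold}
\begin{proof}[Proof of Theorem \ref{thm:one}(i)]
All pair models have the same $F$, so we may take the observations to be \eqref{eq:band} for one deterministic sequence $w_n$. Recall $w_*$ from \eqref{eq:wstar}. For each $n$ there are two cases.

Suppose that $w_n\le w_*$. Use only the lag $j_0$, with $Q_{j_0}=cj_0^{-a}D$ under $\pr_0$ and $Q_{j_0}=c(j_0^{-a}+n^{-\kappa_0})D$ under $\pr_1$. Both models belong to $\cP(a,\infty)$, and their indices differ by an amount of order $n^{-\kappa_0}$. The observations depend only on the atoms with values below $bw_*$. As in the previous proof, the divergence is at most $Cnbw_*n^{-2\kappa_0}=Cb$.

Suppose that $w_n>w_*$. Put $v=w_*/b$ and $j=\lceil v^{-\rho/a}\rceil$. Let $D'$ be the image of Lebesgue measure under
\[
x\mapsto\begin{cases}(x,x)&\text{if }x\ge v\;,\\ \big(x/2,\,(x+v)/2\big)&\text{if }x<v\;.\end{cases}
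\]
Use only the lag $j$, with $Q_j=cj^{-a}D'$ under $\pr_0$ and $Q_j=cj^{-a}D$ under $\pr_1$. The two margins of $D'$ sum to $2\,{\rm Leb}$, as do those of $D$. So the processes of single values are the same in both models. The map above moves only values below $v$ and keeps them below $v$. Hence $(U_t\vee v)$, and with it \eqref{eq:band}, has the same law under $\pr_0$ and $\pr_1$.

The model $\pr_1$ belongs to $\cP(a,\infty)$ and has $q_j=cj^{-a}$. Under $\pr_0$ we have $q_j=0$ and
\[
q_j(w)\le cj^{-a}w\,\one\{w>v/2\}\le c\,2^\rho w^{1+\rho}\;,
\]
so $\pr_0\in\cP(a,\rho)$. By \eqref{eq:pair-index} and \eqref{eq:wstar} the indices differ by an amount of order $j^{\gamma-a}\asymp n^{-\kappa_0}$.
\end{proof}

\section{Proofs III - the examples}\label{sec:examples}
We need Theorem 2 of \cite{arratia}. Let $\xi_S$ be finitely many indicators with means $p_S$, and for each $S$ let $\mathcal N_S\ni S$ be a set of indices. Put
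\begin{gather*}
b_1=\sum_S\sum_{S'\in\mathcal N_S}p_Sp_{S'}\;,\qquad b_2=\sum_S\sum_{S'\in\mathcal N_S\setminus\{S\}}\E[\xi_S\xi_{S'}]\;,\\
b_3=\sum_S\E\big|\E[\xi_S-p_S\mid\xi_{S'},\,S'\notin\mathcal N_S]\big|\;.
\end{gather*}
Then $(\xi_S)$ is within $4(b_1+b_2+b_3)$ in total variation of a family of independent Poisson variables with the same means.

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(i) A max-stable sequence has a representation as in Lemma \ref{lem:poisson}, with an intensity that is homogeneous of order one. The mean number of atoms that are below $w$ exactly on a given non-empty $S\subset W$ is linear in $w$. By \eqref{eq:nuW} it equals $w\bnu_W(S)$. So $P_W^w=\Pi_W^w$. By Lemma \ref{lem:poisson}, the sum in \ref{M} is at most $3rw\sum_{j>r}\pr(j\in\cC)$.

(ii) Take $\ell=\lceil M\log(e/w)\rceil$, with $M$ so large that $e^{-c\ell/2}\le w^2$.

\emph{Condition \ref{M}.} Since $a>1$, it suffices to show that
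\[
\beta^w(j):=\beta(\cF^w_{(-\infty,0]},\cF^w_{[j,\infty)})\le Cwj^{-a}\;,\qquad j\ge1\;.
\]
For $j\ge\ell$ this follows from $\beta_j\le Cwe^{-cj/2}$. Let $j<\ell$. Let $V$ and $Z$ be the restrictions of $(U_t\wedge w)$ to $(-\infty,0]$ and $[j,\infty)$. Obtain $V'$ and $Z'$ from them by resetting to $w$ the coordinates in $(-\ell,0]$ and $[j,j+\ell)$. For an indicator function $\phi$, the quantity
\[
\phi(V,Z)-\phi(V',Z)-\phi(V,Z')+\phi(V',Z')
\]
is bounded by $2$ and vanishes unless both of these windows contain an exceedance. The expectation of each of its last three terms changes by at most $\beta_\ell$ when the joint law of $(V,Z)$ is replaced by the product law. Hence
\[
\beta^w(j)\le3\beta_\ell+2\ell^2w^2+2\sum_{i=j}^{3\ell}i\,\pr(\{0,i\}\subset\Xi_w)\le Cw\big(e^{-cj/2}+\ell^Cw^{\rho_0}\big)\le Cwj^{-a}\;,
\]
because $\ell^{C+a}w^{\rho_0}$ is bounded.

\emph{Condition \ref{CP}.} For a finite non-empty $S$, the number $\bnu(S)=\pr(\cC+t=S)$ is the same for all $t\in S$, as one sees by letting $W\uparrow\Z$ in \eqref{eq:nuW}. Since $\cC$ is finite, $\Pi_W^w$ is the law of the trace on $W$ of a Poisson union with intensity $w\bnu$.

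Let $W=[1,r]$. For the sets $S$ with $\cL(S)\le\ell$ and $\min S\in(-\ell,r]$, put
\[
\xi_S=\one\{\Xi_w\cap[\min S-\ell,\min S+\ell)=S\}\;.
\]
The union of the sets with $\xi_S=1$ agrees with $\Xi_w$ on $W$, unless some point of $\Xi_w\cap W$ has a predecessor in $\Xi_w$ at a distance in $[\ell,2\ell)$. The exception has probability at most $r\ell(w^2+\beta_\ell)$.

Let $\mathcal N_S=\{S':|\min S'-\min S|\le3\ell\}$. Two different sets can both occur only if their minima are more than $\ell$ apart. So $b_1+b_2\le Cr\ell^2(w^2+\beta_\ell)$. Next, a window and the part of the series at distance more than $\ell$ from it, on both sides, have mixing coefficient at most $3\beta_\ell$. The events $\{\xi_S=1\}$ with a given minimum are disjoint, so they contribute at most $6\beta_\ell$ to $b_3$. Thus $b_3\le Cr\ell\beta_\ell$.

It remains to compare the intensities. The hypotheses give, for each $t$,
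\[
\sum_{S:\,\min S=t,\ \cL(S)\le\ell}|p_S-w\bnu(S)|\le C\ell^Cw^{1+\rho_0}\;.
\]
The sets that are longer than $\ell$ and meet $W$ have $\bnu$-mass at most $r\pr(\cL(\cC)>\ell)\le Crw^2$. Altogether
\[
\dtv(P_W^w,\Pi_W^w)\le Cr\ell^Cw^{1+\rho_0}\;,
\]
which gives \ref{CP} for $\rho<\rho_0$. For a finitely dependent sequence, use in this part a fixed $\ell$ so large that $\beta_\ell=0$ and $\cC\subset(-\ell/2,\ell/2)$. This gives $\rho=\rho_0$.
\end{proof}

\end{document}
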